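# Lifting Any Model Class: The Sample Complexity of Pooled Screens

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled screens put many molecules in one cell and record their total activity. Weinstein et al. (2025) showed that a cell with $\bar m$ molecules can be worth about $\bar m$ separate tests, if activity is sparse on a known partition of sequence space into equally likely regions. We remove these assumptions and prove a converse. For every bounded convex model class, the number of cells needed is, up to constants, the number of separate tests needed divided by $\bar m$, plus the number of ideal noiseless linear measurements needed. We also determine the sample complexity under negative binomial noise, and prove the gain for neural networks with learned features.

## 1 Introduction

Laboratory measurements limit what a model can learn about biomolecules. Each readout is expensive, while an extra molecule in the same readout is cheap. The LIFT method of Weinstein et al. (2025) exploits this. It delivers a Poisson number of random sequences to each cell, and trains a network on the summed activities. The mean number $\bar m$ of sequences is the multiplicity of infection (MOI).

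How much is such a cell worth? The existing answer comes from a reduction to compressed sensing. It freezes the network's features, assumes sparsity and bounds the coherence of the design. The result is a sufficient sample size for a simplified model. It leaves open whether the gain survives feature learning or count noise, and where the gain stops.

**Overview and contributions.** We work directly in function space (Sections 2 and 4). Our main result bounds the number of cells for any bounded class, any library and any MOI, with a matching lower bound for every convex class (Theorem 5.3). It gives the rule

$$n_{\rm lift}\ \asymp\ \frac{n_{\rm ind}}{\bar m}+n_{\rm lin},$$

where $n_{\rm ind}$ counts individual tests and $n_{\rm lin}$ counts optimal noiseless linear measurements (Corollary 5.4). No logarithmic factor is lost. Under negative binomial noise the gain instead peaks at a finite MOI (Theorem 5.5). We then analyze the LIFT objective itself (Theorem 5.6). It achieves the gain for neural networks. In the original partition model it needs fewer cells, and has a smaller error bound, than was known. Section 6 works out sharp rates for rare activity.

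## 2 Learning from Mixtures

Let $\mathcal X$ be a countable sequence space, and $p$ a library distribution with full support. Write $\|h\|^2=\mathbb E_p h^2$ and $\|h\|_1=\mathbb E_p|h|$. The Euclidean norm of a vector is $|\cdot|$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

Cell $i$ holds a mixture $\mu_i=\sum_j\delta_{x_{ij}}$, a Poisson process with intensity $\bar m p$. We observe $n$ independent pairs $(\mu_i,y_i)$, where

$$y_i=f\cdot\mu_i+\xi_i,\qquad f\cdot\mu_i=\sum_j f(x_{ij}).$$

By default, $\xi_i\sim\mathrm{Normal}(0,\sigma^2)$ is independent of $\mu_i$. The activity map $f$ lies in a known class $\mathcal F$.

**Three experiments.** An experiment *learns $\mathcal F$ to accuracy $\epsilon$* if some estimator has $\mathbb P(\|\hat f-f\|\le\epsilon)\ge3/4$ for every $f\in\mathcal F$. We compare the least sample sizes that do so.

- $n_{\rm lift}(\epsilon,\bar m)$ counts cells at MOI $\bar m$.
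- $n_{\rm ind}(\epsilon)$ counts individual tests $(x_i,f(x_i)+\xi_i)$ with $x_i\sim p$.
- $n_{\rm lin}(\epsilon)$ counts exact values of bounded linear functionals on $L^2(p)$. These may be random and tailored to $\mathcal F$, but are chosen before any value is seen.

The last experiment is at least as informative as any nonadaptive pooling scheme.

**The previous guarantee.** The *partition model* consists of the functions $f_w=\sum_{d=1}^D w_d\mathbb I(x\in V_d)$, for a known partition $V_1,\dots,V_D$. Suppose $p(V_d)=1/D$, at most $s$ weights are nonzero, and $\bar m\ge1$. Weinstein et al. (2025, Propositions 5.4–5.5) bound the coherence by $C(1+D/\bar m)\log^2D$ and apply Candès & Plan (2011). In our units, their LASSO guarantee is

$$n\gtrsim\Big(1+\frac D{\bar m}\Big)s\log^3D\quad\Longrightarrow\quad\|\hat f-f\|^2\le\mathrm{polylog}(D)\,\frac{\sigma^2s}{n\bar m}.\tag{1}$$

## 3 Related Work

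The closest results on vectors concern Bernoulli matrices, whose density $r$ plays the role of $\bar m/D$. Jeong et al. (2020), improving on Kueng & Jung (2016), obtain robust sparse recovery from order $r^{-1}s\log(eD/s)$ rows. Abdalla (2021) obtains $\ell_1$ recovery from order $r^{-1}\log D$ rows when $r\lesssim1/s$. He proposes that the costs of sparsity and low density combine as a maximum rather than a product. Chaabouni & Gamarnik (2025) study support recovery with sparse Gaussian designs. These works use a fixed basis. We treat general function classes and the statistical $L^2(p)$ error.

Learning from label proportions also uses sums over random bags. There each instance carries its own label noise, and the nearly optimal bounds of Busa-Fekete et al. (2025) do not improve with bag size. Here the noise enters once per readout.

For individual data, local entropy determines minimax rates (Le Cam, 1973; Yang & Barron, 1999; Prasadan & Neykov, 2024). We extend this theory to pools, where a second, noise-free obstruction appears. Our estimator combines the selection rule of Birgé (2006) with the median-of-means matches of Lugosi & Mendelson (2020). Playing small-ball probabilities against a doubling dimension follows Indyk & Naor (2007), who used Gaussian projections. Our LASSO analysis uses truncation in the spirit of Mendelson (2015), and the cone argument of Bickel et al. (2009).

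Our lower bound superposes codewords at geometric scales, as Do Ba et al. (2010) did for sparse vectors. The information inequality behind it is a form of the dimension bound for self-similar measures (Feng & Hu, 2009). We give a direct proof and apply it to arbitrary convex classes.

## 4 Estimators

### 4.1 A Tournament on Pairs of Cells

At high MOI, the library's mean activity dominates each readout. We cancel it by subtracting cells in pairs:

$$\nu_i=\mu_{2i}-\mu_{2i-1},\qquad z_i=y_{2i}-y_{2i-1}.$$

Call a set *$\eta$-separated* if all its pairwise distances exceed $\eta$. Take a maximal $\eta$-separated set $\mathcal N\subset\mathcal F$, and form $k$ disjoint blocks of $\ell$ pairs. The loss of $g$ on a block is $\sum_i(z_i-g\cdot\nu_i)^2$. Say that $g$ *challenges* $g'$ if its loss is no larger on at least half the blocks. The estimate is

$$\hat f\in\operatorname*{argmin}_{g'\in\mathcal N}r(g'),\qquad r(g')=\max\{\|g-g'\|:g\in\mathcal N\text{ challenges }g'\}.\tag{2}$$

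Appendix A sets $\eta$, $k$ and $\ell$.

### 4.2 The Functional LASSO

We also study the objective of Weinstein et al. (2025), unchanged:

$$\hat f\in\operatorname*{argmin}_{g\in\mathcal F}\ \sum_{i=1}^n(g\cdot\mu_i-y_i)^2+\lambda\|g\|_1.\tag{3}$$

## 5 Theory

### 5.1 Model Complexity

We replace the partition, its uniformity and sparsity by one assumption.

**Assumption 5.1 (Bounded activity).** *All functions in $\mathcal F$ take values in one interval of length $B$.*

**Definition 5.2 (Local entropy; Le Cam, 1973).** *Consider the $t$-separated subsets of $\{g'\in\mathcal F:\|g'-g\|\le2t\}$, over all $g\in\mathcal F$ and $t\ge\epsilon$. Then $H(\epsilon)$ is the logarithm of the largest size of such a set.*

The function $H$ is nonincreasing. It is finite, because a bounded class on a countable space is totally bounded in $L^2(p)$. For $s$-sparse functions on a partition, $H\le\log\binom Ds+s\log5$, by a volume bound in each coordinate subspace. This holds whatever the probabilities $p(V_d)$.

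### 5.2 Efficiency Gain

**Theorem 5.3 (Sample complexity of lifting).** *Let Assumption 5.1 hold, and let $\epsilon,\bar m>0$.*

*(a) For any $\mathcal F$ and $0<\delta\le1/4$, the estimator (2) has $\|\hat f-f\|\le\epsilon$ with probability at least $1-\delta$ once*

$$n\ge C\Big(H(\epsilon/C)+\log\frac1\delta\Big)\Big(1+\frac{\sigma^2+B^2}{\bar m\epsilon^2}\Big).$$

*It suffices that $f$ is within $\epsilon/C$ of $\mathcal F$, and that the noise has conditional mean zero and conditional variance at most $\sigma^2$.*

*(b) If $\mathcal F$ is closed and convex and $H(4\epsilon)\ge14$, then*

$$n_{\rm lift}(\epsilon,\bar m)\ge cH(4\epsilon)\Big(1+\frac{\sigma^2}{\bar m\epsilon^2}\Big),\quad n_{\rm lin}(\epsilon)\ge cH(4\epsilon),\quad n_{\rm ind}(\epsilon)\ge cH(4\epsilon)\frac{\sigma^2}{\epsilon^2}.$$

*(c) If $\mathcal F$ is only star-shaped, $\bar m\ge1$ and $H(4\epsilon)\ge8+2\log\bar m$, then*

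$$n_{\rm lift}(\epsilon,\bar m)\ge\frac{cH(4\epsilon)}{\log(1+\bar m\epsilon^2/\sigma^2)}.$$

The proof is in Appendices A and B. Part (c) covers nonconvex classes such as exactly sparse functions. For $B\lesssim\sigma$, it matches (a) while $\bar m\le\sigma^2/\epsilon^2$, and is within a logarithm afterwards.

For convex classes we can eliminate the entropy and compare the experiments directly.

**Corollary 5.4 (The value of a cell).** *Under the conditions of Theorem 5.3(b), for every $\bar m>0$,*

$$\frac1C\Big(\frac{n_{\rm ind}(C\epsilon)}{\bar m}+n_{\rm lin}(C\epsilon)\Big)\le n_{\rm lift}(\epsilon,\bar m)\le C\Big(\frac{n_{\rm ind}(\epsilon/C)}{\bar m}+n_{\rm lin}(\epsilon/C)\Big),$$

*where $C$ depends only on an upper bound for $B/\sigma$.*

The proof is in Appendix C. A cell is therefore worth $\bar m$ individual tests until $\bar m$ reaches about $\sigma^2/\epsilon^2$. This transition does not depend on the class, and the gain needs no sparsity. Past the transition, random viral delivery matches the best nonadaptive linear design up to constants, even a noiseless one built for $\mathcal F$.

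### 5.3 Count Noise

For single cell data, LIFT uses negative binomial noise, so active cells are noisier. Given $\mu_i$, let $y_i$ be negative binomial with mean $u=b+f\cdot\mu_i$ and variance

$$\psi(u)=u+u^2/\phi.$$

Here $b>0$ is a background level and $\phi>0$ is the dispersion parameter. Write $n_{\rm count}(\epsilon,\bar m)$ for the number of cells needed.

**Theorem 5.5 (Sample complexity with counts).** *Let $\mathcal F$ be a closed convex class with values in $[0,B]$, and suppose $\rho/2\le\mathbb E_pg\le\rho$ for all $g\in\mathcal F$. If $H(4\epsilon)\ge14$, then for all $\bar m>0$,*

$$cH(4\epsilon)\,\frac{\psi(b+\bar m\rho)}{\bar m\epsilon^2}\le n_{\rm count}(\epsilon,\bar m)\le CH(\epsilon/C)\,\frac{\psi(b+\bar m\rho)}{\bar m\epsilon^2}.$$

*The constants depend only on $b$ and $B$.*

The proof is in Appendix D. The factor $\psi(b+\bar m\rho)/\bar m$ is smallest at $\bar m=\sqrt{b^2+b\phi}/\rho$. For fixed $b,B,\phi$, the gain over MOI one has order $\bar m/(1+\bar m\rho)^2$. It peaks at order $1/\rho$ and then falls. With counts, rare activity is exactly what makes a large gain possible.

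### 5.4 Training

The tournament searches a large net. We next show that objective (3) also achieves the gain. Put $N=n\bar m$, and for convenience let $n$ be even.

**Theorem 5.6 (The functional LASSO).** *Let the noise be Gaussian, $\bar m\ge1$ and $f\in\mathcal F$.*

*(a) Let $\mathcal F$ have values in $[0,B]$ and pseudo-dimension at most $P$, where $P\ge1$. Put $\Gamma=P\log(eN)$. Suppose $n\ge C\Gamma$, $\lambda\ge0$ and $\lambda\sqrt{p(f\ne0)}\le(\sigma+B)\sqrt{N\Gamma}$. With probability at least $0.9$, every minimizer of (3) satisfies*

$$\|\hat f-f\|^2\le C\,\frac{(\sigma^2+B^2)\Gamma}{n\bar m}.$$

*Next take the partition model with $p(V_d)=1/D$, $D\ge3$ and at most $s$ nonzero weights, where $s\ge1$. Set $\lambda=C_1\sigma\sqrt{ND\log D}$, for a suitable universal $C_1$. Each of the following holds with probability at least $1-C/\min(n,D)$.*

*(b) If (3) runs over all $w\in\mathbb R^D$, with no bound on activity, then*

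$$n\ge C\Big(1+\frac D{\bar m}\Big)s\log D\quad\Longrightarrow\quad\|\hat f-f\|^2\le C\,\frac{\sigma^2s\log D}{n\bar m}.$$

*(c) If (3) runs over $w\in[0,B]^D$, then*

$$n\ge C\Big(s+\frac D{\bar m}\Big)\log D\quad\Longrightarrow\quad\|\hat f-f\|^2\le C\,\frac{(\sigma^2+B^2)s\log D}{n\bar m}.$$

The proof is in Appendix E. Part (a) covers feature learning. ReLU networks with $W$ weights, $L$ layers and clipped output have $P=O(WL\log W)$ (Bartlett et al., 2019). Part (b) has the model and estimator of (1). It saves a factor $\log^2D$ in cells, and has a single logarithm in the error. Part (c) saves much more when activity is bounded. At $\bar m=D/s$, the requirement drops from $s^2\log^3D$ to $s\log D$.

## 6 Example: Rare Activity

Take equally likely regions. Fix the total activity, without requiring exact sparsity:

$$\mathcal F=\Big\{f_w:w\in[0,1]^D,\ \sum_dw_d=s\Big\}.$$

**Corollary 6.1.** *Let $s\le D/4$ be an integer with $s\log(D/s)\ge70$. Let $\epsilon^2=as/D$ with $0<a\le1/32$. For every $\bar m>0$,*

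$$n_{\rm lift}\asymp\Big(\frac D{\bar m}+s\Big)\log\frac Ds,\qquad n_{\rm count}\asymp\Big(\frac D{\bar m}+\frac{\bar ms^2}D\Big)\log\frac Ds,$$

*with constants depending only on $a,\sigma,b,\phi$.*

The proof is in Appendix F. The coherence bound keeps improving until $\bar m\approx D$. In this example the full gain is already reached at $\bar m\approx D/s$, which is about one active molecule per cell. With count noise, going on to $\bar m=D$ costs a factor of order $s$.

## 7 Discussion

We have determined, up to constants, what a pooled measurement is worth for every bounded convex class. Pooling divides the cost of overcoming noise by the MOI. It cannot reduce the number of linear equations needed to locate $f$.

**Limitations and assumptions.** Activities must add. Our bounds match up to constant factors in both sample size and accuracy, and the Gaussian bounds do not match when $B\gg\sigma$. The tournament is not computationally efficient. Theorem 5.6(a) concerns global minimizers, and makes no claim that gradient descent finds them. The lower bounds concern nonadaptive designs.

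**Future directions.** Screens are often run in rounds. It would be useful to know for which classes adaptive rounds lower the term $n_{\rm lin}$, and how interactions between molecules change the best MOI.

## A Proof of Theorem 5.3(a)

We use two standard identities for a Poisson process and bounded functions:

$$\mathbb Ee^{h\cdot\mu}=\exp\big(\bar m\,\mathbb E_p[e^h-1]\big),\qquad\mathrm{cumulant}(h_1\cdot\mu,\dots,h_j\cdot\mu)=\bar m\,\mathbb E_p[h_1\cdots h_j].\tag{4}$$

For any $h\in L^2(p)$, the variable $h\cdot\nu_i$ is symmetric with variance $2\bar m\|h\|^2$.

We prove the result with $\tau$ in place of $\sigma$, under a weaker noise condition: for all bounded $h$,

$$\mathbb E[\xi\mid\mu]=0,\qquad\mathbb E\xi^2\le\tau^2,\qquad\mathbb E\big[\xi^2(h\cdot\mu-\bar m\mathbb E_ph)^2\big]\le\tau^2\bar m\|h\|^2.\tag{5}$$

Centered noise with conditional variance at most $\tau^2$ satisfies (5).

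Suppose $f$ is within $\eta$ of $\mathcal F$, and fix $g_0\in\mathcal N$ with $\|f-g_0\|\le2\eta$. Write $H=H(\eta/2)$ and set

$$\ell=\Big\lceil\frac{\tau^2+B^2}{\bar m\eta^2}\Big\rceil,\qquad k=\big\lceil40H+20\log(2/\delta)\big\rceil.$$

The estimator uses $2k\ell$ cells.

**One block.** Fix $g\in\mathcal N\setminus\{g_0\}$. Put $h=g-g_0$, $t=\|h\|$ and $\kappa=(\eta/t)^{1/3}<1$. Define

$$X_i=h\cdot\nu_i,\qquad W_i=(f-g_0)\cdot\nu_i,\qquad\zeta_i=\xi_{2i}-\xi_{2i-1}.$$

On a block, the loss of $g$ minus the loss of $g_0$ is $Q-2M$, where

$$Q=\sum_iX_i^2,\qquad M=\sum_iX_i(W_i+\zeta_i).$$

Let $v=\mathbb EQ=2\ell\bar mt^2$. The choice of $\ell$ gives

$$\kappa^3\sqrt v\ge\sqrt{2(\tau^2+B^2)}.\tag{6}$$

First we bound $M$. Cauchy–Schwarz gives $\mathbb E|\sum X_iW_i|\le4\ell\bar mt\eta=2\kappa^3v$. The variables $X_i\zeta_i$ are independent and centered. Expand $\mathbb EX_i^2\zeta_i^2$ over the two cells, centering each $h\cdot\mu$. The cross terms vanish, and (5) bounds each of the other four terms by $\tau^2\bar mt^2$. Hence $\mathbb E|\sum X_i\zeta_i|\le\sqrt{2\tau^2v}\le\kappa^3v$. By Markov's inequality,

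$$\mathbb P(2M\ge\kappa^2v)\le6\kappa.$$

Next we bound $Q$ from below. Let $S=\sum_iX_i$. Since $|h|\le B$ and $1-\cos x\ge x^2/3$ on $[-1,1]$, (4) gives

$$\mathbb Ee^{\mathrm iuS}=\exp\big(-2\ell\bar m\,\mathbb E_p[1-\cos uh]\big)\le e^{-u^2v/3}\qquad(|u|\le1/B).$$

Esseen's (1966) inequality states that $\mathbb P(|S|\le a)\le Ca\int_{-1/a}^{1/a}|\mathbb Ee^{\mathrm iuS}|\,du$. So $\mathbb P(|S|\le a)\le Ca/\sqrt v$ for all $a\ge B$.

Given the $|X_i|$, the signs of the $X_i$ are independent and uniform. By Chebyshev's inequality, $|S|\le2\sqrt Q$ with conditional probability at least $3/4$. As $2\kappa\sqrt v\ge B$ by (6),

$$\mathbb P(Q\le\kappa^2v)\le\tfrac43\,\mathbb P(|S|\le2\kappa\sqrt v)\le C\kappa.$$

Thus $\mathbb P(Q\le2M)\le C_0\kappa$ for a universal $C_0$. The blocks are independent, so

$$\mathbb P(g\text{ challenges }g_0)\le(4C_0\kappa)^{k/2}.\tag{7}$$

**All challengers.** A maximal separated set is a cover. So for $t\ge\eta/2$, each ball of radius $2t$ in $\mathcal F$ is covered by at most $e^H$ balls of radius $t$ with centers in $\mathcal F$. A ball of radius $\eta/2$ contains at most one point of $\mathcal N$. Iterating, at most $e^{(j+1)H}$ points of $\mathcal N$ lie within $2^j\eta$ of $g_0$.

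Choose a universal $j_0\ge1$ such that $4C_02^{-(j-1)/3}\le e^{-j/5}$ for $j>j_0$. Summing (7) over the shells $2^{j-1}\eta<t\le2^j\eta$,

$$\mathbb P\big(r(g_0)>2^{j_0}\eta\big)\le\sum_{j>j_0}e^{2jH-jk/10}\le\sum_{j\ge1}e^{-jk/20}\le\sum_{j\ge1}(\delta/2)^j\le\delta.$$

One of $\hat f$ and $g_0$ challenges the other. Therefore $\|\hat f-g_0\|\le\max\{r(\hat f),r(g_0)\}=r(g_0)$. Taking $\eta=\epsilon/(2^{j_0}+2)$ completes the proof. ∎

## B Proof of Theorem 5.3(b) and (c)

One noiseless real number can identify any member of a finite packing. We prevent this by hiding each member under smaller copies of the same packing.

**Lemma B.1.** *Let $J_0,J_1,\dots$ be independent and uniform on a finite set indexing vectors $v_j\in\mathbb R^n$. Let $0<a<1$ and $Y=\sum_{k\ge0}a^kv_{J_k}$. Then $I(J_0;Y)\le n\log(1/a)$.*

*Proof.* Write $Y=v_{J_0}+aY'$, where $Y'$ has the law of $Y$ and is independent of $J_0$. Let $Z$ be an independent standard Gaussian vector, and let $\mathsf h$ denote differential entropy. For $\theta>0$,

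$$\begin{aligned}I(J_0;Y+\theta Z)&=\mathsf h(Y+\theta Z)-\mathsf h(aY'+\theta Z)\\&=\mathsf h(Y+\theta Z)-\mathsf h\big(Y+\tfrac\theta aZ\big)+n\log\tfrac1a\ \le\ n\log\tfrac1a.\end{aligned}$$

The entropies are finite since $Y$ is bounded. The inequality holds because adding independent noise cannot lower entropy. Let $\theta\to0$, and use lower semicontinuity of mutual information under weak convergence. ∎

Write $H=H(4\epsilon)$ and $t=4\epsilon$. Take a packing that attains $H$. Convex classes are star-shaped, so in both (b) and (c) we can shrink it toward a star center until its scale is exactly $t$. This gives $e^H$ functions $g_j\in\mathcal F$ that are $t$-separated and lie in a ball of radius $2t$.

**The prior for (b).** With $J_k$ independent and uniform on this packing, let

$$F=\frac{15}{16}\sum_{k\ge0}16^{-k}g_{J_k}.$$

Then $F$ lies in the same ball, and $F\in\mathcal F$ because $\mathcal F$ is closed and convex. Also $\|F-g_{J_0}\|\le4t/16=\epsilon$. An estimate within $\epsilon$ of $F$ is within $t/2$ of $g_{J_0}$, and so identifies $J_0$. By Fano's inequality, any experiment that learns $\mathcal F$ to accuracy $\epsilon$ has

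$$I(J_0;\text{data})\ge\tfrac34H-\log2\ge\tfrac12H+\log16,\tag{8}$$

where the last step uses $H\ge14$.

**Linear measurements.** The functionals are independent of $F$. Given them, their $n$ values have the form in Lemma B.1 with $a=1/16$. So (8) forces $n\log16\ge H/2$. Mixtures are random linear functionals, and an estimator can add its own noise. Hence

$$n_{\rm lift}(\epsilon,\bar m)\ge n_{\rm lin}(\epsilon)\ge cH.\tag{9}$$

**Noisy measurements.** Reveal the mean $T=\mathbb E_pF$ to the estimator. It is one linear functional, so $I(J_0;T)\le\log16$. By (8), the chain rule and data processing, $I(F;\text{data}\mid T)\ge H/2$. Let $\mathbb P_g$ be the law of one observation when $f=g$. Convexity of the KL divergence gives

$$\frac H2\le n\sup\big\{\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_{g'}):g,g'\in\mathcal F,\ \mathbb E_pg=\mathbb E_pg',\ \|g-g'\|\le16\epsilon\big\}.\tag{10}$$

This holds for any noise model. For Gaussian cells and equal means, (4) gives $\mathrm{KL}=\bar m\|g-g'\|^2/(2\sigma^2)$. For individual tests, $\mathrm{KL}=\|g-g'\|^2/(2\sigma^2)$. Together with (9), this proves (b).

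**Part (c).** The means $\mathbb E_pg_j$ lie in an interval of length $4t$. So at least $e^H/(5\sqrt{\bar m})$ of them lie in one interval of length $t/\sqrt{\bar m}$. Let $J$ be uniform on these indices, and let $g_1$ be one of these functions. By (4), $\mathbb E((g_J-g_1)\cdot\mu)^2\le17\bar mt^2$. Fano's inequality, the capacity bound for a Gaussian channel and Jensen's inequality give

$$\frac H2\le\frac34\big(H-\log(5\sqrt{\bar m})\big)-\log2\le I(J;\text{data})\le\frac n2\log\Big(1+\frac{272\,\bar m\epsilon^2}{\sigma^2}\Big).$$

The claim follows from $\log(1+272x)\le272\log(1+x)$. ∎

## C Proof of Corollary 5.4

Let $C_0$ be the constant in Theorem 5.3(a). For the upper bound, apply (a) at accuracy $\epsilon$. Then bound $H(\epsilon/C_0)$ by the last two inequalities of (b), at accuracy $\epsilon/(4C_0)$.

For the lower bound, put $\epsilon'=4C_0\epsilon$. By (b), it suffices to show

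$$n_{\rm lin}(\epsilon')\le CH(4\epsilon),\qquad n_{\rm ind}(\epsilon')\le CH(4\epsilon)\frac{\sigma^2+B^2}{\epsilon^2}.$$

The first follows from (a) at a large MOI, since $n_{\rm lin}\le n_{\rm lift}$ at every MOI.

For the second, simulate $n$ cells at MOI one by summing Poisson numbers of individual tests. This takes at most $8n$ tests with probability at least $7/8$. The simulated noise has conditional variance $\sigma^2(1\cdot\mu)$, where $1\cdot\mu$ is the number of sequences in the cell. By (4), it satisfies (5) with $\tau^2=2\sigma^2$. Apply Appendix A with $\delta=1/8$, and note that $\epsilon<B$ because $H(4\epsilon)>0$. ∎

## D Proof of Theorem 5.5

Constants here may depend on $b$ and $B$. For $g\in\mathcal F$ and bounded $h$, write

$$U=g\cdot\mu,\qquad\alpha=\mathbb EU\in[\bar m\rho/2,\bar m\rho],\qquad X=h\cdot\mu-\bar m\mathbb E_ph.$$

We use that $\psi$ is increasing and $\psi(au)\le a^2\psi(u)$ for $a\ge1$.

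**Upper bound.** We have $\mathrm{Var}\,U=\bar m\mathbb E_pg^2\le B\alpha$. By (4) and Cauchy–Schwarz,

$$\mathbb E[(b+U)X^2]=(b+\alpha)\bar m\|h\|^2+\bar m\mathbb E_p[gh^2]\le(b+\alpha+B)\,\bar m\|h\|^2,$$

$$\mathbb E[(U-\alpha)^2X^2]=\bar m\mathbb E_p[g^2h^2]+\bar m^2\|g\|^2\|h\|^2+2(\bar m\mathbb E_p[gh])^2\le(B^2+3B\alpha)\,\bar m\|h\|^2.$$

Also $(b+U)^2\le2(b+\alpha)^2+2(U-\alpha)^2$. So the noise $y-b-U$, whose conditional variance is $\psi(b+U)$, satisfies (5) with $\tau^2=C\psi(b+\bar m\rho)$. The background cancels in each pair, and Appendix A applies.

It remains to absorb the other terms of that bound. We have $B^2\le C\psi(b)$. Since $H(4\epsilon)>0$, some pair in $\mathcal F$ has $16\epsilon^2<\|g-g'\|^2\le2B\rho$. Thus $\bar m\epsilon^2\le C\psi(b+\bar m\rho)$, as required.

**Lower bound.** Take $g,g'$ as in (10) and $h=g-g'$. Then $X=U-U'$, with $U'=g'\cdot\mu$. Negative binomial laws with fixed $\phi$ form an exponential family with variance function $\psi$. So the KL divergence between those with means $u$ and $u'$ is

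$$\int_{u'}^u\frac{u-x}{\psi(x)}\,dx\le\frac{(u-u')^2}2\Big(\frac1{\psi(u)}+\frac1{\psi(u')}\Big).$$

By symmetry in $g,g'$, it suffices to bound $\mathbb E[X^2/\psi(b+U)]$. Splitting at $U=\alpha/2$,

$$\psi(b+\alpha)\,\mathbb E\frac{X^2}{\psi(b+U)}\le4\bar m\|h\|^2+\Big(1+\frac\alpha b\Big)^2e^{\alpha/(2B)}\,\mathbb E[X^2e^{-U/B}].\tag{11}$$

By (4), weighting by $e^{-U/B}$ changes the Poisson intensity to $\bar me^{-g/B}p$. Put $q=1-e^{-g/B}$, so that $0.6\,g/B\le q\le g/B\le1$. Using $\mathbb E_ph=0$,

$$\mathbb E[X^2e^{-U/B}]=e^{-\bar m\mathbb E_pq}\Big(\bar m\mathbb E_p[h^2(1-q)]+(\bar m\mathbb E_p[hq])^2\Big)\le e^{-0.6\alpha/B}\Big(1+\frac\alpha B\Big)\bar m\|h\|^2.$$

The right side of (11) is therefore at most $C\bar m\|h\|^2$, uniformly in $\alpha$. Hence $\mathrm{KL}(\mathbb P_g\|\mathbb P_{g'})\le C\bar m\epsilon^2/\psi(b+\bar m\rho)$. Now apply (10). ∎

## E Proof of Theorem 5.6

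Write $Ah=(h\cdot\mu_i)_{i\le n}$. Let $\Pi$ be the projection that subtracts from a vector its average entry. Let $\nu=\sum_{i\le n/2}\nu_i$. This is a difference of two independent Poisson processes with intensity $Np/2$. So it has the law of $\sum_{l\le N'}e_l\delta_{x_l}$, with $N'\sim\mathrm{Poisson}(N)$, uniform signs $e_l$ and $x_l\sim p$, all independent. In this sense $n$ cells have the Rademacher complexity of $n\bar m$ individual points.

**Lemma E.1.** *Suppose all $h\in\mathcal H$ have $\|h\|=t$ and $\sup_x|h(x)|\le K$. For $q\ge1$, let $R_q=(\mathbb E\sup_{\mathcal H}|h\cdot\nu|^q)^{1/q}$. Then*

$$\mathbb P\Big(\inf_{\mathcal H}|\Pi Ah|^2<\frac{Nt^2}4\Big)\le\Big(\frac{C(K+t\sqrt{\bar m})R_q}{Nt^2}\Big)^q.$$

*Proof.* Let $X_i=h\cdot\nu_i$ and $a^2=4(K^2+6\bar mt^2)$. By (4), $\mathbb EX_i^4\le2\bar mt^2(K^2+6\bar mt^2)$. Since $\min(x^2,a^2)\ge x^2-x^4/a^2$, the sum $G(h)=\sum_{i\le n/2}\min(X_i^2,a^2)$ has mean at least $\frac34Nt^2$.

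The map $x\mapsto\min(x^2,a^2)$ is $2a$-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the $L^q$ norm of $\sup_{\mathcal H}|G-\mathbb EG|$ by $8a$ times that of $\sup_{\mathcal H}|\sum_ie_iX_i|$. The latter norm is $R_q$, since the $\nu_i$ are symmetric. Finally, $|\Pi Ah|^2\ge\frac12\sum_iX_i^2\ge\frac12G(h)$. Apply Markov's inequality to a deviation of $Nt^2/4$. ∎

Below, $h=\hat f-f$. Comparing the objective at $\hat f$ and at $f$ gives

$$|Ah|^2\le2\langle\xi,Ah\rangle+\lambda(\|f\|_1-\|\hat f\|_1).\tag{12}$$

**Part (a).** Set $t^2=C_2(\sigma^2+B^2)\Gamma/N$, with $C_2$ large. We may assume $t\le B$, as otherwise the claim is trivial. We use two known bounds.

- For any probability measure $Q$ and $0<u\le B$, the class $\mathcal F$ has an $L^1(Q)$ cover of radius $u$ and size at most $e(P+1)(2eB/u)^P$ (Haussler, 1995).
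- Suppose a class is bounded by $B$, has $L^2(p)$ norms at most $t$, and has $L^2(Q)$ covering numbers at most $(CB/u)^{CP}$ for all $Q$ and $0<u\le B$. Then its expected Rademacher supremum on $j$ points is at most $C\big(t\sqrt{jP\log(eB/t)}+BP\log(eB/t)\big)$ (Giné & Guillou, 2001, Proposition 2.1).

Let

$$\mathcal H=\Big\{\frac{t(g-f)}{\|g-f\|}:g\in\mathcal F,\ \|g-f\|\ge t\Big\}.$$

It meets the conditions of the second bound. This follows from the first, from $\mathbb E_Q(g-g')^2\le B\,\mathbb E_Q|g-g'|$, and from a grid for the scaling factor in $[0,1]$. Averaging over $N'$ gives $R_1\le C(t\sqrt{N\Gamma}+B\Gamma)\le Ct\sqrt{N\Gamma}$. By Lemma E.1 with $K=B$, and rescaling,

$$\|h\|\ge t\quad\Longrightarrow\quad|Ah|^2\ge N\|h\|^2/4,\tag{13}$$

except with probability $C(C_2^{-1/2}+\sqrt{\Gamma/n})\le0.05$.

With probability at least $0.99$, the cells hold at most $100N$ sequences in total. Condition on such a design. Haussler's bound, applied to the empirical law of these sequences, gives a Euclidean cover of $\{A(g-f):g\in\mathcal F\}$ with radius $B/\sqrt n$ and size at most $e^{C\Gamma}$. With probability at least $0.99$, $|\xi|\le C\sigma\sqrt n$ and $\langle\xi,u\rangle\le C\sigma\sqrt\Gamma\,|u|$ for every $u$ in the cover. Then

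$$\langle\xi,Ah\rangle\le C\sigma\sqrt\Gamma\,(|Ah|+B).$$

Also $\|f\|_1-\|\hat f\|_1\le\sqrt{p(f\ne0)}\,\|h\|$. So (12) yields

$$|Ah|^2\le C(\sigma^2+B^2)\Gamma+2(\sigma+B)\sqrt{N\Gamma}\,\|h\|.$$

For large $C_2$, this and (13) force $\|h\|<t$.

**Parts (b) and (c).** The counts $a_{id}=\mu_i(V_d)$ are independent $\mathrm{Poisson}(\bar m/D)$. In both parts, $\gamma=N/D\ge\log D$. Let $\omega\in\mathbb R^n$ be fixed, with $\sum_i\omega_i=0$ and $\sum_ie^{|\omega_i|}\le Cn$. For $|\theta|\le1$,

$$\log\mathbb Ee^{\theta\sum_i\omega_ia_{id}}=\frac{\bar m}D\sum_i\big(e^{\theta\omega_i}-1-\theta\omega_i\big)\le C\gamma\theta^2.$$

Take $\theta=\pm\sqrt{(\log D)/\gamma}$ and a union bound over $d$. Since $\|f_w\|_1=D^{-1}\sum_d|w_d|$, we get

$$\mathbb P\Big(\sup_{w\ne0}\frac{|\langle\omega,Af_w\rangle|}{\|f_w\|_1}>x\sqrt{ND\log D}\Big)\le2D^{C-x}\qquad(x>0).\tag{14}$$

By Chebyshev's inequality, $\omega=\Pi\xi/\sigma$ meets the conditions with probability at least $1-C/n$. It is independent of the design. The average noise $\bar\xi$ has $n\bar\xi^2\le2\sigma^2\log D$ with probability at least $1-2/D$. So, for large $C_1$ and outside probability $C/\min(n,D)$, this bound holds and

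$$2|\langle\Pi\xi,Ah\rangle|\le\tfrac\lambda2\|h\|_1.$$

Completing the square in the constant direction gives

$$|Ah|^2-2\langle\xi,Ah\rangle\ge|\Pi Ah|^2-2\langle\Pi\xi,Ah\rangle-n\bar\xi^2.$$

Sparsity gives $\|f\|_1-\|\hat f\|_1\le2\sqrt{s/D}\,\|h\|-\|h\|_1$.

Set $t^2=C_2\sigma^2s\log D/N$ in (b), and $t^2=C_2(\sigma^2+B^2)s\log D/N$ in (c). Suppose $\|h\|\ge t$. Then $2\sigma^2\log D\le\lambda\sqrt{s/D}\,\|h\|$, and (12) becomes

$$|\Pi Ah|^2+\tfrac\lambda2\|h\|_1\le3\lambda\sqrt{s/D}\,\|h\|.\tag{15}$$

So $th/\|h\|$ belongs to the deterministic set

$$\mathcal H=\big\{f_w:\|f_w\|=t,\ \|f_w\|_1\le6t\sqrt{s/D},\ \max_d|w_d|\le K\big\},$$

where $K=t\sqrt D$ in (b) and $K=B$ in (c).

Take $q=\log D$. Integrating (14) with $\omega_i=(-1)^i$ gives $R_q\le Ct\sqrt{Ns\log D}$. The ratio in Lemma E.1 is then at most

$$C\Big(\frac Kt+\sqrt{\bar m}\Big)\sqrt{\frac{s\log D}N}\le\frac1e,$$

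by the condition on $n$ and, in (c), the choice of $C_2$. Hence $|\Pi Ah|^2\ge N\|h\|^2/4$, outside a further probability $1/D$. Now (15) gives $\|h\|\le12C_1\sigma\sqrt{s\log D/N}$. For large $C_2$ this contradicts $\|h\|\ge t$. ∎

## F Proof of Corollary 6.1

For $s\le D/4$, there is a set of binary vectors of weight $s$ with pairwise Hamming distances above $s/2$ and log size at least $0.2\,s\log(D/s)$ (Massart, 2007, Lemma 4.10). Put $t=\sqrt{s/(2D)}\ge4\epsilon$. The corresponding functions are $t$-separated and have diameter at most $2t$. So

$$H(4\epsilon)\ge0.2\,s\log(D/s)\ge14.$$

For the upper bound we use Maurey's sampling argument. Given $w$, draw $k$ regions independently with probabilities $w_d/s$, and add weight $s/k$ to a region each time it is drawn. The resulting function has expected squared distance at most $s^2/(kD)$ from $f_w$. There are at most $\binom{D+k-1}k$ such functions. With $k=\lceil4C^2s/a\rceil$, they cover $\mathcal F$ at radius $\epsilon/(2C)$. Thus

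$$H(\epsilon/C)\le k\log\big(e(1+D/k)\big)\le C_a\,s\log(D/s).$$

Substitute both bounds into Theorems 5.3 and 5.5, with $B=1$ and $\rho=s/D$. For counts, use $\psi(b+\bar m\rho)\asymp1+(\bar m\rho)^2$. ∎
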